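# Minimax Rates for Fixed-Size Dictionary Learning from Gaussian and Very Sparse Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive K-means has served as a model case for compressive dictionary learning. We show that the two problems have different optimal rates. Draw $n$ samples from an arbitrary distribution on the unit ball of $\mathbb R^p$, where $C\log n\le p\le\sqrt n$, and observe each through $m$ fresh random projections. For a fixed number $K$ of atoms and sparsity $T<K$, the minimax excess representation error has order $t^{-4/3}$. For K-means it has order $t^{-2}$. For Gaussian projections with $m\le\min(p/2,n^{1/(10K)})$, we have $t=\sqrt{(m+\log n)\log n}$, and no data-independent design has a better rate. For very sparse projections with compression factor $2/n\le\gamma\le1$ and $m\ge3\log^2n$, we have $t=\log n/\log(2/\gamma)$. The estimators attaining these rates are not computationally efficient.

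## I. Introduction

A dictionary is usually judged by how well it represents the data, whether or not the data were generated from one. Algorithms such as K-SVD [2] therefore minimize a representation error. When the samples are too large to store or transmit, one keeps a few random projections of each and tries to minimize the same error from these sketches.

Pourkamali-Anaraki, Becker and Hughes [1] proposed very sparse projections for this purpose, and supported the proposal by analyzing K-means. When the partition into clusters is given, their center update converges for every i.i.d. zero-mean design with four moments, even with one measurement per sample. Sparsity enters through the kurtosis of the entries and can be offset by additional samples.

In the full problem, the clusters or supports must also be inferred from the sketches. We ask whether K-means then remains a faithful model of dictionary learning, and what sparsity of the projections then costs.

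We give three answers, for a fixed number of atoms and within the parameter ranges of Section III. First, we determine both minimax rates. One Gaussian measurement per sample gives error of order $(\log n)^{-2}$ for K-means and $(\log n)^{-4/3}$ for dictionaries. Second, once $m\ge3\log^2n$, the rate for very sparse projections depends on the design only through the compression factor. Further measurements at the same data access cost do not improve its order. Third, we show that minimizers of the population objective behind the algorithm of [1] have excess error $O(m^{-2/3})$ when the kurtosis is bounded.

## II. Prior Work on Compressive Dictionary Learning

The compressive K-SVD (CK-SVD) algorithm was introduced in [3] and extended in [1]. Uniqueness of an exactly sparse representation given its sketches is studied in [4]–[6]. Schnass and Teixeira [7] prove local recovery of a generating dictionary, with the full samples available in the update step. These works do not give optimal rates for arbitrary data.

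More is known for K-means. Without compression, its excess error is $O(n^{-1/2})$ for fixed $K$ [8]. With missing entries, the natural objective can be inconsistent [9], and [10] gives conditions for recovering the centers. The closest work to ours is that of Loustau [11], who combines K-means with deconvolution under regularity assumptions on the density. Gribonval et al. [12] cluster from samples of the characteristic function. One could also estimate the whole distribution in Wasserstein distance, as in [13], and use the Lipschitz continuity of the loss. With frequencies up to $t$, that route gives error $1/t$. Our rates are faster and have matching lower bounds.

Our lower bounds use moment matching as in [14], [15], and its discrete version, bounded indistinguishability [16]. One step is a special case of the stability of sparse dictionaries [17], which we prove directly.

We now fix the problem. Let $x_1,\dots,x_n$ be i.i.d. from a distribution $P$ on the unit ball $\mathbb B\subset\mathbb R^p$. We observe $R_i\in\mathbb R^{p\times m}$ and $y_i=R_i^\top x_i$. A dictionary $D=[d_1,\dots,d_K]$ with unit columns has loss
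$$\ell_D(x)=\min_{\|c\|_0\le T}\|x-Dc\|^2=\|x\|^2-g_D(x),\qquad g_D(x)=\max_{|S|=T}\|\Pi_Sx\|^2,$$
where $\Pi_S$ projects onto $\operatorname{span}\{d_k:k\in S\}$. For K-means the columns are unrestricted, $\ell_D(x)=\min_k\|x-d_k\|^2$, and again $g_D(x)=\|x\|^2-\ell_D(x)$. In both cases $g_D$ is convex. Define
$$G_P=\sup_D\int g_D\,dP,\qquad \mathcal E_P(D)=G_P-\int g_D\,dP,\qquad \mathcal E_n^*=\inf_{\widehat D}\sup_P\mathbb E\,\mathcal E_P(\widehat D).$$
Thus $\mathcal E_P$ is the excess error on the *uncompressed* data, and the infimum runs over all estimators based on the sketches. Projecting K-means centers onto $\mathbb B$ never increases the loss.

## III. Theoretical Analysis: Dictionary and K-Means Cases

Throughout, $1\le T<K\le p$. Positive constants $c,C$ may change from line to line and depend only on $K$ unless stated otherwise. We assume $n\ge C$, and set
$$\alpha=4/3\ \text{ for dictionary learning},\qquad \alpha=2\ \text{ for K-means}.$$

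**Assumption 1.** The entries of all the $R_i$ are i.i.d. and independent of the data. They have mean zero, variance $\mu_2>0$ and fourth moment $\mu_4<\infty$.

This is the class considered in [1]. Its kurtosis is $\kappa=\mu_4/\mu_2^2-3$.

**Theorem 2.** *Let $t=\sqrt{(m+\log n)\log n}$.*

*(a) Let $(R_1,\dots,R_n)$ have any joint distribution independent of the data. If $p\ge\max(2m,C\log n)$, then $\mathcal E_n^*\ge ct^{-\alpha}$.*

*(b) Under Assumption 1, let $p\le\sqrt n$ and $m\le n^{1/(10K)}$. If the entries are Gaussian, or if $m\ge\log n$, then $\mathcal E_n^*\le Ct^{-\alpha}$, where $C$ may also depend on $\kappa$.*

Sparse-Bernoulli entries equal $\pm1$ with probability $1/(2s)$ each and are zero otherwise. Here $\kappa=s-3$, and the compression factor of [1] is $\gamma=m/s$.

**Theorem 3.** *Under Assumption 1, let the entries be sparse-Bernoulli with $s\ge2$ and $2/n\le\gamma\le1$. Let $t=\log n/\log(2/\gamma)$.*

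*(a) If $p\ge C\log n$, then $\mathcal E_n^*\ge ct^{-\alpha}$.*

*(b) If $p\le\sqrt n$ and $m\ge t^2$, then $\mathcal E_n^*\le Ct^{-\alpha}$.*

Within these ranges, a dictionary with excess error $\varepsilon$ costs $\exp(\Theta(\varepsilon^{-3/4}))$ samples with one Gaussian measurement. With very sparse projections it costs $(2/\gamma)^{\Theta(\varepsilon^{-3/4})}$ samples. For K-means, $3/4$ becomes $1/2$. The restriction $T<K$ is essential: $T=K$ is PCA, which has polynomial rates [18].

The next result concerns the population objective of CK-SVD,
$$F(D)=\frac1{m\mu_2}\,\mathbb E\min_{\|c\|_0\le T}\|R^\top(x-Dc)\|^2.$$

**Theorem 4.** *Under Assumption 1, for every $m$, every $P$ on $\mathbb B$ and every dictionary $D$,*
$$\mathcal E_P(D)\le2\big(F(D)-\inf F\big)+C\Big(\frac{\kappa+3}m\Big)^{2/3}.$$

An informal example explains the exponents. Suppose the sketches locate mass only to within $h=1/t$, and put some mass at distance $h$ from a decision boundary, on an unknown side. In K-means, mass $w$ pulls the centers by about $w$. The side matters as long as $w\lesssim h$, so a wrong guess can cost $h^2$. For a dictionary, we can instead put constant mass at a small radius $r$. It turns the atoms through an angle $r^2$, which moves the boundary near that mass by only $r^3$. The side now matters as long as $r^3\lesssim h$, and a wrong guess can cost $r^4=h^{4/3}$.

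These are worst-case results, and particular generative models may allow faster rates. We do not treat growing $K$, adaptive sketches, or the upper bound for very sparse projections with $m<t^2$. Theorem 4 does not assert convergence of the CK-SVD iteration.

## IV. Dictionary Learning from Low Frequencies

We first show that the characteristic function $\varphi_P(\omega)=\int e^{i\langle\omega,x\rangle}dP$ at low frequencies identifies a good dictionary. We then estimate it from the sketches.

### A. Smoothing by Rotations

**Lemma 5.** *Let $D$ be a dictionary in a $K$-dimensional subspace $U$, and let $0<\theta\le1$. There is a random rotation $O$ of $U$ such that $\bar g_D=\mathbb E\,g_{OD}$ satisfies:*

1. *$\bar g_D(x)\ge g_D(x)-\theta^2\|x\|^2$ for all $x$.*
2. *$\nabla\bar g_D$ is $(C/\theta)$-Lipschitz, and $\|\nabla\bar g_D(x)\|\le2\|x\|$.*
3. *$\mathcal E_P(D)\le2\big(G_P-\int\bar g_D\,dP\big)+2\theta^2$ for every $P$ on $\mathbb B$.*

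*Proof.* All the functions involved depend only on the projection onto $U$, so we work in $U\cong\mathbb R^K$. Write $g=g_D$. It is homogeneous of degree two, it is 2-Lipschitz on $\mathbb B$, and $g_{OD}(x)=g(O^\top x)$. Give $O$ the density proportional to $(1-\|O-I\|_F/\theta)_+$ with respect to Haar measure on $SO(K)$.

Since $O$ and $O^\top$ have the same law, $\mathbb EO^\top=I-\frac12\mathbb E(O-I)(O-I)^\top$. This is within $\theta^2/2$ of $I$, so Jensen's inequality gives property 1.

By convexity and homogeneity, $g$ is differentiable almost everywhere on each sphere about the origin. For $x\neq0$, the point $O^\top x$ has a density on its sphere. Hence $\nabla\bar g_D(x)=\mathbb E\,O\nabla g(O^\top x)$, which has norm at most $2\|x\|$. For a rotation $B$,
$$\nabla\bar g_D(Bx)=B\,\mathbb E\,O'\nabla g(O'^\top x),\qquad O'=B^\top O.$$
The unnormalized densities of $O$ and $O'$ differ by at most $\|B-I\|_F/\theta$, and each is supported in a ball of radius $\theta$. The normalizing constant is at least half the volume of a ball of radius $\theta/2$. Their total variation distance is therefore at most $C\|B-I\|_F/\theta$.

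If $\|x\|=\|x'\|>0$, a plane rotation with $\|B-I\|_F=\sqrt2\|x-x'\|/\|x\|$ takes $x$ to $x'$. Thus $\nabla\bar g_D$ is $(C/\theta)$-Lipschitz on each sphere. It is 2-Lipschitz along rays by homogeneity, which proves property 2.

Finally, $\frac12\big(x+(O^\top)^2x\big)=O^\top x+\frac12(O^\top-I)^2x$. Convexity gives $g_D+g_{O^2D}\ge2g_{OD}-2\theta^2$ on $\mathbb B$. Integrating and using $\int g_{O^2D}\,dP\le G_P$ proves property 3. ∎

**Lemma 6.** *Let $t\ge1$, and let $P,Q$ on $\mathbb B$ satisfy $|\varphi_P(\omega)-\varphi_Q(\omega)|\le\delta$ for $\|\omega\|\le t$. For every dictionary $D$, and for every set $D$ of $K$ centers in $\mathbb B$,*
$$\mathcal E_P(D)\le2\mathcal E_Q(D)+C(t^{-\alpha}+t^K\delta).$$

*Proof.* Choose $U\cong\mathbb R^K$ containing $D$. Let $Z\in U$ have independent coordinates with density proportional to $(\sin(bz)/z)^4$, where $b=t/(4\sqrt K)$. Then $\mathbb EZ=0$, $\mathbb E\|Z\|^2\le Ct^{-2}$, and the characteristic function of $Z$ vanishes outside the ball of radius $t$ in $U$.

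Let $f$ be a function on $U$ with $|f(u)|\le C(1+\|u\|^2)$, extended to $\mathbb R^p$ by projection. Put $f^*(x)=\mathbb Ef(x-Z)$. Then
$$\Big|\int f^*\,d(P-Q)\Big|\le C(t^{-2}+t^K\delta).\tag{1}$$
To see this, let $f_0=f\mathbf 1_{\|u\|\le2}$. The Fourier transform of $f_0^*$ on $U$ is bounded by $C$ and supported in the ball of radius $t$, so $f_0^*$ contributes at most $Ct^K\delta$. On $\mathbb B$, the remainder is at most $C\,\mathbb E[(1+\|Z\|^2)\mathbf 1_{\|Z\|>1}]\le Ct^{-2}$.

For dictionaries, take $\theta=t^{-2/3}$. Property 2 gives $|\bar g_D^*-\bar g_D|\le C\theta^{-1}t^{-2}=Ct^{-4/3}$.

For K-means, set $\theta^2=\mathbb E\|Z\|^2$ and translate all centers by $Z$:
$$\bar g_D=\mathbb E\,g_{D+Z}=g_D^*-\theta^2.$$
Jensen's inequality gives $\bar g_D\ge g_D-\theta^2$. The parallelogram law gives $\ell_D+\ell_{D+2Z}\le2\ell_{D+Z}+2\|Z\|^2$, so property 3 also holds.

In both cases, (1) yields $|\int\bar g_D\,d(P-Q)|\le\eta:=C(t^{-\alpha}+t^K\delta)$, uniformly in $D$. For any competitor $D'$ of the same kind,
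$$G_Q\ge\int\bar g_{D'}\,dQ\ge\int g_{D'}\,dP-\theta^2-\eta.$$
Hence $G_Q\ge G_P-\theta^2-\eta$, and
$$\int\bar g_D\,dP\ge G_Q-\mathcal E_Q(D)-\theta^2-\eta\ge G_P-\mathcal E_Q(D)-2\theta^2-2\eta.$$
Property 3 completes the proof. ∎

### B. Fourier Coefficients from One Sketch

**Lemma 7.** *Let $N\ge16$ be an integer and $\|\omega\|\le N/16$. Under Assumption 1, in each case below there is a statistic $Y$ of $(R,R^\top x)$ such that, for all $x\in\mathbb B$,*
$$|\mathbb EY-e^{i\langle\omega,x\rangle}|\le2^{1-N},\qquad \mathbb E|Y|^2\le V.$$

*(a) If $m\ge N$, we may take $V=4\exp\big(C(\kappa+3)N^2/m\big)$.*

*(b) For Gaussian entries and any $m\geq1$, we may take $V=e^{N}$.*

*(c) For sparse-Bernoulli entries with $\gamma\le1$ and $m\ge4N^2$, we may take $V=(2/\gamma)^{CN}$.*

*Proof.* (a) For a column $r$ of $R$, the observable $\langle\omega,r\rangle\langle r,x\rangle/\mu_2$ has mean $\langle\omega,x\rangle$ and variance
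$$\sigma^2=\|\omega\|^2\|x\|^2+\langle\omega,x\rangle^2+\kappa\sum_j\omega_j^2x_j^2\le2(\kappa+3)\|\omega\|^2.\tag{2}$$
Average it over $N$ disjoint groups of $\lfloor m/N\rfloor$ columns, obtaining independent $w_1,\dots,w_N$.

Factor the truncated exponential as $e_N(z)=\sum_{j\le N}z^j/j!=\prod_{a=1}^N(1-z/z_a)$. For $|z|\le N/8$,
$$|e^{-z}e_N(z)-1|\le e^{2|z|}|z|^N/N!\le2^{-N}.$$
In particular, every $|z_a|>N/8$. The statistic $Y=\prod_a(1-iw_a/z_a)$ has mean $e_N(i\langle\omega,x\rangle)$, so its bias is at most $2^{-N}$. The mean of each factor has modulus at least $1/2$. Therefore
$$\mathbb E|Y|^2\le4\big(1+512\,\sigma^2/(Nm)\big)^N,\tag{3}$$
and (2) gives the claim.

(b) Normalize $\mu_2=1$ and use one column $r$, with $y=\langle r,x\rangle$. Write $\omega=\|\omega\|u$ with $\|u\|=1$, and let $H_j$ be the monic Hermite polynomials. Gaussian integration by parts gives $\mathbb E[y^jH_j(\langle r,u\rangle)]=j!\langle u,x\rangle^j$. Hölder's inequality and the hypercontractive bound $\|H_j\|_{L^4}\le3^{j/2}\sqrt{j!}$ give
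$$\|y^jH_j(\langle r,u\rangle)\|_{L^2}\le(4j)^{j/2}3^{j/2}\sqrt{j!}\le6^jj!.$$
Thus $Y=\sum_{j\ge0}(i\|\omega\|y)^jH_j(\langle r,u\rangle)/(j!)^2$ is unbiased and has $L^2$ norm at most $e^{6\|\omega\|}$.

(c) We treat the large coordinates of $\omega$ separately. Let $\mathcal J=\{j:\omega_j^2>N\}$, so that $b=|\mathcal J|\le N$. Let $\Omega$ be the event that each row $j\in\mathcal J$ has exactly one nonzero entry $\epsilon_j$, and that these entries lie in distinct columns $a(j)$. Then
$$\mathbb P(\Omega)=m(m-1)\cdots(m-b+1)\,s^{-b}(1-1/s)^{(m-1)b}\ge(\gamma/2e)^N.$$

Condition on the rows in $\mathcal J$, and suppose $\Omega$ holds. Then $\epsilon_jy_{a(j)}=x_j+\zeta_j$, where the $\zeta_j$ are independent copies of the symmetric variable $\zeta=\sum_{l\notin\mathcal J}r_lx_l$. The other $m-b$ measurements are further independent copies of $\zeta$. We form three statistics from disjoint sets of columns.

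- Let $Y_1=\exp(i\sum_{\mathcal J}\omega_j\epsilon_jy_{a(j)})$. Its mean is $\beta\exp(i\sum_{\mathcal J}\omega_jx_j)$, where $\beta=\mathbb E\cos(\sum_{\mathcal J}\omega_j\zeta_j)\ge1-\|\omega\|^2/(2s)\ge1/2$.
- Use $Nb$ further columns to form independent copies $B_1,\dots,B_N$ of this cosine, and let $Y_2=\sum_{k=0}^N\prod_{l=1}^k(1-B_l)$. Then $|Y_2|\le2^{N+1}$ and $\mathbb EY_2=(1-(1-\beta)^{N+1})/\beta$.
- At least $m/2$ columns remain. On them, form the statistic $Y_3$ of part (a), with the coordinates of $\omega$ in $\mathcal J$ set to zero. Now (2) gives $\sigma^2\le2N^2+sN$, so (3) gives $\mathbb E|Y_3|^2\le4(C/\gamma)^N$.

By conditional independence, $Y=\mathbf 1_\Omega Y_1Y_2Y_3/\mathbb P(\Omega)$ has the stated bias and second moment. ∎

### C. Proof of Theorems 2(b) and 3(b)

Set $N=\lfloor c't\rfloor$ for a small constant $c'$, which may depend on $\kappa$ in Theorem 2. If $N<16$, the claims follow from $\mathcal E_n^*\le1$. Otherwise Lemma 7 applies with $V\le4n^{1/8}$. For Theorem 2 we use part (a) when $m\ge\log n$ and part (b) when $m<\log n$. For Theorem 3 we use part (c).

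Take a $1/n$-net of $\{\|\omega\|\le N/16\}$ with at most $n^{3p}$ points. For variables of variance at most $V$, the median-of-means estimator has error at most $C\sqrt{V\log(1/\beta)/n}$ with probability $1-\beta$, provided $1\le\log(1/\beta)\le cn$ [19]. Apply it to the real and imaginary parts of $Y$ with $\beta=n^{-5p}$. Since $p\le\sqrt n$, with probability at least $1-1/n$ this estimates $\varphi_P$ on the whole net to within $\delta_0=n^{-1/8}+2^{1-N}$.

From a fixed countable dense family of distributions on $\mathbb B$, choose $Q$ whose characteristic function fits these estimates to within $2\delta_0$. Output $D$, with columns in $\mathbb B$, such that $\mathcal E_Q(D)\le1/n$. If no $Q$ fits, output any $D$ with unit columns.

On the event above, a fitting $Q$ exists. Characteristic functions of distributions on $\mathbb B$ are 1-Lipschitz, so Lemma 6 applies at radius $N/16$ with $\delta=C\delta_0$. The loss is bounded on the complementary event. Hence
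$$\mathbb E\,\mathcal E_P(D)\le C\big(N^{-\alpha}+N^Kn^{-1/8}+N^K2^{-N}+1/n\big).$$
The hypotheses of either theorem give $N^{K+2}\le Cn^{1/8}$, so this is at most $Ct^{-\alpha}$. ∎

### D. Proof of Theorem 4

We may assume $\tau^2=(\kappa+3)/m\le1$. Apply Lemma 5 with $\theta=\tau^{2/3}$. Put $H=RR^\top/(m\mu_2)$ and
$$g_D^H(x)=\max_v\,(2v^\top Hx-v^\top Hv),$$
where $v$ ranges over $\{Dc:\|c\|_0\le T\}$. Then $F(D)=\mathbb E\|x\|^2-\mathbb Eg_D^H(x)$. Since $\mathbb EH=I$, Jensen's inequality gives $\sup_D\mathbb Eg_D^H\ge G_P$.

Fix $x\in\mathbb B$ and let $v_0=\nabla\bar g_D(x)/2$. For an admissible $v$ with $\|v\|\le6$, put $z=c\theta(v-v_0)$ with $c$ small. Properties 1 and 2 give
$$2\langle v,x+z\rangle-\|v\|^2\le g_D(x+z)\le\bar g_D(x)+2\langle v_0,z\rangle+C\|z\|^2/\theta+4\theta^2.$$
Rearranging,
$$2\langle v,x\rangle-\|v\|^2\le\bar g_D(x)+4\theta^2-c\theta\|v-v_0\|^2.\tag{4}$$

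Let $\epsilon$ be the norm of the bilinear form $H-I$ on $\operatorname{span}(U,x)$. By (2), $\mathbb E\epsilon^2\le C\tau^2$. Write $\zeta(v)=v^\top(H-I)(2x-v)$. If $\epsilon\le1/2$, the maximizing $v$ has $\|v\|\le6$, and $\zeta(v)\le\zeta(v_0)+C\epsilon\|v-v_0\|$. Adding this to (4) and maximizing over $\|v-v_0\|$ gives
$$g_D^H(x)\le\bar g_D(x)+4\theta^2+\zeta(v_0)+C\epsilon^2/\theta.$$
This also holds when $\epsilon>1/2$, because $g_D^H(x)\le1+\epsilon$ and $|\zeta(v_0)|\le3\epsilon$.

Since $\mathbb E\zeta(v_0)=0$, we obtain $G_P-\int\bar g_D\,dP\le F(D)-\inf F+C\tau^{4/3}$. Property 3 completes the proof. ∎

## V. Matching Lower Bounds

We construct two distributions that require different dictionaries but produce nearly the same sketches. Fix the odd integer $M=100K+1$.

### A. Hiding a Sign

**Lemma 8.** *For every integer $\nu\ge1$ there is a random odd integer $W$ with*
$$\mathbb P(W=1)\ge1-2/M,\qquad |W|\le2\nu M,\qquad \mathbb EW^2\le2\nu M,$$
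*such that $W$ and $-W$ have the same moments up to order $2\nu$.*

*Proof.* Let $z_j=(2j-1)M$ for $1\le j\le\nu$. If $f$ is an odd polynomial of degree less than $2\nu$, interpolating $f(z)/z$ in the variable $z^2$ gives
$$f(1)=\sum_j\lambda_jf(z_j),\qquad \lambda_j=\frac1{z_j}\prod_{i\ne j}\frac{z_i^2-1}{z_i^2-z_j^2}.$$
Replace $z_i^2-1$ by $z_i^2$ and evaluate the product. This yields
$$|\lambda_j|\le\frac{1}{M(2j-1)^2}\cdot\frac{((2\nu-1)!!)^2}{4^{\nu-1}(\nu-j)!\,(\nu+j-1)!}\le\frac4{\pi M(2j-1)^2}.$$
Indeed, the second fraction is largest at $j=1$, where it equals $4\nu\big(\binom{2\nu}{\nu}4^{-\nu}\big)^2\le4/\pi$. Hence $\sum|\lambda_j|\le2/M$ and $\sum|\lambda_j|z_j^2\le4\nu M/\pi$.

Give $W$ the law proportional to $\delta_1+\sum_j|\lambda_j|\,\delta_{-\operatorname{sgn}(\lambda_j)z_j}$. Its odd moments below order $2\nu$ vanish, and the other bounds follow. ∎

### B. The Cost of a Wrong Sign

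**Lemma 9.** *Let $u$ be a unit vector and $0<h\le c$. Suppose that random vectors $\xi_\pm$ satisfy*
$$\|\xi_\pm\|\le\tfrac14,\qquad \mathbb P(\langle u,\xi_\pm\rangle=\pm h)\ge1-2/M,\qquad \mathbb E\xi_\pm\xi_\pm^\top\preceq hI.\tag{5}$$
*Then there are a distribution $P_0$, a weight $w$ and a point $x_0$ such that $P_\pm=(1-w)P_0+w\operatorname{Law}(x_0+\xi_\pm)$ are supported in $\mathbb B$, and every $D$ satisfies*
$$\mathcal E_{P_+}(D)+\mathcal E_{P_-}(D)\ge ch^\alpha.$$

*Proof.* Choose an orthonormal system $A=[a_1,\dots,a_K]$ with $u=(a_1-a_2)/\sqrt2$, and write $X_\pm=x_0+\xi_\pm$. We will fix a small constant $c_0$ and then take $h$ small. The constants $C$ do not depend on $c_0$. The notation $o(\cdot)$ refers to $h\to0$, uniformly in $p$, $D$ and $\xi_\pm$.

*Dictionary case.* Set
$$w=\tfrac12,\qquad r=c_0h^{1/3},\qquad x_0=r\Big(a_1+a_2+2\sum_{k=3}^{T+1}a_k\Big).$$
To sample $P_0$, choose a uniform $T$-set $S$, and then a uniform unit vector in $A_S=\operatorname{span}\{a_k:k\in S\}$. Let $\Pi_S^A$ project onto $A_S$. Since $h=o(r^2)$, we have $\mathbb EX_\pm X_\pm^\top\preceq Cr^2I$.

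We may assume $\mathcal E_{P_+}(D)\le r^4$. Comparing $D$ with $A$ gives
$$L:=\int\ell_D\,dP_0\le\mathbb E(g_D-g_A)(X_+)+2r^4.\tag{6}$$
In particular $L\le Cr^2$, because $g_D(x)\le\sum_S\|\Pi_Sx\|^2$.

*Step 1: $D$ is close to $A$.* Fix $S$. For each $T$-set $S'$, let $\rho_{S'}$ be the norm of $I-\Pi_{S'}$ restricted to $A_S$, with top right singular vector $e_{S'}$. For $x\in A_S$ we have $\|(I-\Pi_{S'})x\|\ge\rho_{S'}|\langle e_{S'},x\rangle|$. With probability at least $1/2$, a uniform unit vector in $A_S$ makes all these inner products exceed $c$ in modulus. Thus some $S'=\pi(S)$ has $\rho_{S'}\le C\sqrt L$.

As $\operatorname{rank}\Pi_{S'}\le T$, it follows that $\|\Pi_{\pi(S)}-\Pi_S^A\|\le C\sqrt L$. Distinct projections $\Pi_S^A$ are at distance one, so $\pi$ is a bijection.

For each $k$, let $\mathcal F_k=\{S:k\in\pi(S)\}$. The unit vector $d_k$ is within $C\sqrt L$ of every $A_S$ with $S\in\mathcal F_k$. These are coordinate subspaces, so it is also within $C\sqrt L$ of their intersection. The sets in $\mathcal F_k$ therefore share an element $\sigma(k)$. There are $\binom{K-1}{T-1}$ of them, so they are exactly the $T$-sets containing $\sigma(k)$.

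Since $T<K$, their intersection is $\{\sigma(k)\}$, and different $k$ give different families. After permuting atoms and changing signs,
$$\Delta:=\max_k\|d_k-a_k\|\le C\sqrt L.$$

Let $\tilde x$ denote the projection of $x$ onto $\operatorname{span}(A,D)$, which has dimension at most $2K$. For every $S$,
$$\big|\,\|\Pi_Sx\|^2-\|\Pi_S^Ax\|^2\,\big|\le C\Delta\|\tilde x\|^2.\tag{7}$$
Substituting in (6) gives $c\Delta^2\le C\Delta r^2+2r^4$. Hence $\Delta\le Cr^2$.

*Step 2: the sign determines the support.* Consider the event that $\langle u,\xi_\pm\rangle=\pm h$ and $\|\tilde\xi_\pm\|\le h^{5/12}=o(r)$. Since $\mathbb E\|\tilde\xi_\pm\|^2\le2Kh$, this event has probability at least $1-2/M-o(1)$.

Let $S_+=\{1\}\cup\{3,\dots,T+1\}$ and $S_-=\{2\}\cup\{3,\dots,T+1\}$. On the event,
$$\|\Pi^A_{S_+}X_\pm\|^2-\|\Pi^A_{S_-}X_\pm\|^2=\langle X_\pm,a_1-a_2\rangle\langle X_\pm,a_1+a_2\rangle=\pm(2\sqrt2+o(1))hr.$$
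Every other support is worse by at least $(1-o(1))r^2$. By (7), replacing $A$ by $D$ changes each score by at most $Cr^4=Cc_0^3hr$. Fix $c_0$ so that $Cc_0^3\le1$. On the event, the best support for $X_\pm$ in $D$ is then $S_\pm$.

*Step 3: a rotation improves $D$.* Let $S(x)$ be a best support for $x$ in $D$, with a fixed rule for ties. Define
$$J=a_1a_2^\top-a_2a_1^\top,\qquad \psi(x)=\langle\Pi_{S(x)}x,Jx\rangle,\qquad \Gamma_\pm=\int\psi\,dP_\pm.$$
On the event of Step 2, $\psi(X_\pm)=\pm(1+o(1))r^2$. Everywhere, $|\psi(X_\pm)|\le8Tr^2+2\|\tilde\xi_\pm\|^2$. Thus
$$\pm\mathbb E\psi(X_\pm)\ge\big(1-(2+16T)/M-o(1)\big)r^2\ge r^2/2.$$
The contributions of $P_0$ cancel, so $\Gamma_+-\Gamma_-\ge r^2/2$.

For $x\in\mathbb B$, the second derivative of $\phi\mapsto\|\Pi_{S(x)}e^{\phi J}x\|^2$ is at least $-2$. Therefore
$$g_{e^{-\phi J}D}(x)\ge g_D(x)+2\phi\,\psi(x)-\phi^2.$$
Taking $\phi=\Gamma_\pm$ gives $\mathcal E_{P_\pm}(D)\ge\Gamma_\pm^2$. The two excess errors sum to at least $r^4/8$.

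*K-means case.* Let $P_0$ be uniform on $a_1,\dots,a_K$, and set $x_0=(a_1+a_2)/2$ and $w=c_0h$. We may assume that the centers lie in $\mathbb B$ and that $\mathcal E_{P_+}(D)\le w^2$. Comparison with $A$ gives
$$(1-w)L\le w\,\mathbb E(\ell_A-\ell_D)(X_+)+w^2.$$
First, this shows $L\le Cw$, so each $a_k$ has its own nearby center, which we label $d_k$. Then $L\ge\Delta^2/K$ and $|\ell_A-\ell_D|\le4\Delta$ on $\mathbb B$, so the same inequality gives $\Delta\le Cw$.

When $\langle u,\xi_+\rangle=h$, the squared distance from $X_+$ to $a_1$ is smaller than that to any other $a_k$ by at least $2\sqrt2h$. For small $c_0$, its nearest center is therefore $d_1$. Likewise, $X_-$ is assigned to $d_2$ when $\langle u,\xi_-\rangle=-h$.

Let $d(x)$ be the nearest center, and define $\Gamma_\pm$ using $\psi(x)=\langle x-d(x),u\rangle$. On these events $\psi(X_\pm)=\mp1/\sqrt2+O(h)$, and always $|\psi|\le2$. Hence $\Gamma_--\Gamma_+\ge w$. Translating all centers by $\Gamma_\pm u$ shows that $\mathcal E_{P_\pm}(D)\ge\Gamma_\pm^2$. The two excess errors sum to at least $w^2/2$. ∎

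The distributions $P_\pm$ are obtained from $\xi_\pm$ by a common shift and a common mixture. Neither operation increases the total variation distance between the sketches. By Le Cam's two-point argument,
$$\mathcal E_n^*\ge ch^\alpha\tag{8}$$
whenever (5) holds with $h\le c$ and the laws of $n$ sketched copies of $\xi_+$ and of $\xi_-$ are within total variation $1/2$.

### C. Proof of Theorem 2(a)

Let $b_i$ be the length of the projection of $u$ onto the column space of $R_i$. For uniform $u$ on the sphere, concentration of measure gives
$$b_i\le\sqrt{m/p}+C\sqrt{(\log n)/p}$$
with probability at least $1-1/(10n)$. By Fubini's theorem, some fixed $u$ satisfies all $n$ bounds with probability at least $0.9$ over the matrices. Under the hypothesis on $p$, these bounds also give $b_i\le0.9$.

Take $W$ from Lemma 8 with $\nu=\lceil\log_2(10n)\rceil$. Set $h=c/t$ and
$$\xi_\pm=\pm hWu+z,\qquad z\sim\mathcal N\Big(0,\frac{I-uu^\top}{256p}\Big),$$
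with $z$ independent of $W$.

Within the column space of $R_i$, only the component along the projection of $u$ depends on the sign, and the other components are independent of that component. After rescaling, it equals $\pm\Theta+\mathcal N(0,1)$, where
$$\Theta=hW\sqrt{256p\,b_i^2/(1-b_i^2)}.$$
On the event above, a small $c$ ensures $\Theta^2\le\nu/4$. We also choose $c$ so that $2\nu Mh\le1/8$.

The density of $\Theta+\mathcal N(0,1)$ relative to $\mathcal N(0,1)$ is $\sum_j\mathbb E[\Theta^j]H_j/j!$. The first $2\nu$ moments agree for the two signs, so Cauchy–Schwarz bounds the total variation distance by
$$\Big(\sum_{j>2\nu}\frac{(\nu/4)^j}{j!}\Big)^{1/2}\le2^{-\nu}\le\frac1{10n}.$$

Now replace $z$ by zero whenever $\|z\|>1/8$. This happens with probability at most $e^{-p/2}\le1/(10n)$. Including the exceptional matrices, the two experiments are within total variation $0.4$.

The modified vectors have norm at most $1/4$, and their second moment matrices have norm at most $\max(2\nu Mh^2,1/(256p))$. This is at most $h$, because $p\ge\max(2m,C\log n)$ implies $h\ge1/p$ when $C$ is large. Thus (5) holds, and (8) proves the claim. ∎

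### D. Proof of Theorem 3(a)

Each row of a sketching matrix is nonzero, independently, with probability
$$\rho=1-(1-1/s)^m\le\min(\gamma,3/4).$$
In particular, $\log(1/\rho)\ge c\log(2/\gamma)$.

Take $\nu=\lceil C't\rceil$ with $C'$ large, and let $q=100\nu M^2+1$. Then $q\le C\log n\le p$. Given $W$ from Lemma 8, choose $b$ uniformly from the vectors in $\{\pm1\}^q$ with coordinate sum $W$. On the first $q$ coordinates, set
$$\xi_\pm=\pm\frac b{4\sqrt q},\qquad u=\frac{(1,\dots,1)}{\sqrt q},\qquad h=\frac1{4q}.$$
By exchangeability, $\mathbb Ebb^\top$ has eigenvalue $\mathbb EW^2/q\le1$ along $u$, and its other eigenvalues are at most $q/(q-1)\le2$. Hence (5) holds.

Let $f$ be the difference between the densities of $b$ and $-b$ relative to the uniform law on $\{\pm1\}^q$. By Minsky–Papert symmetrization [20], $\mathbb E[\prod_{j\in I}b_j\mid W]$ is a polynomial in $W$ of degree at most $|I|$. Therefore the Fourier coefficients $\hat f(I)$ vanish for $|I|\le2\nu$.

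A sum of $q$ independent uniform signs takes any attainable value $w$ with probability at least $e^{-w^2/q}/(q+1)$. Since $|W|\le2\nu M$, this gives $\|f\|_\infty\le(q+1)e^{\nu/25}$.

Given the matrix, a sketch depends only on the coordinates in its nonzero rows. By Cauchy–Schwarz and Parseval, the total variation distance for one sample, averaged over the matrix, is at most
$$\Big(\sum_I\rho^{|I|}\hat f(I)^2\Big)^{1/2}\le(q+1)e^{\nu/25}\rho^\nu\le C\rho^{\nu/2}\le\frac1{2n}.$$
Summing over the samples and applying (8) proves the claim, since $h\ge c/t$. ∎

This last proof uses only the marginal law of each $R_i$. Both lower bounds therefore also apply when blocks of samples share a matrix, as proposed in [1].
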